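\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yd}{y^\delta}
\newcommand{\ub}{\bar u}
\newcommand{\pb}{\bar p}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}

\title{A note on the cycles of Newton's method for a smoothed Tikhonov functional with $\ell^1$-penalty}
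\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The substitution $x=u\abs{u}$ makes a Tikhonov functional with $\ell^1$-penalty differentiable, and Hinterer, Hubmer and Ramlau smoothed this substitution in order to apply Newton's method. We ask whether the smoothing changes where Newton's method goes. The unsmoothed functional can have exponentially many spurious stationary points, while the smoothed one has none. Nevertheless, for every injective operator, generic data and small smoothing parameters, each of the vanished points still traps the iteration. This holds for a whole class of smoothings. For the original cubic one and almost all data, the iterates approach attracting cycles, whose periods are given explicitly by a devil's staircase. In particular, for every bounded operator and almost all data with a nonzero minimizer, the method started at zero fails once the smoothing parameter is small. At the true minimizer, the same analysis gives a radius of convergence that does not depend on this parameter.
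\end{abstract}

\section{Introduction}

The setting of this note is a linear inverse problem
\begin{equation}
Ax=y\,,
\end{equation}
in which $A:\ell^2\to\ell^2$ is bounded, the solution is expected to be sparse, and $y$ is known only through a measurement $\yd$ with $\norm{y-\yd}\le\delta$. Here $\norm{\cdot}$ is the $\ell^2$-norm, and everything below also applies to matrices. Such problems are commonly regularized \cite{DDD} by minimizing
\begin{equation}
\T(x):=\norm{Ax-\yd}^2+\alpha\norm{x}_1\,,\qquad \alpha>0\,.
\end{equation}
Substituting $x_k=u_k\abs{u_k}$ gives a once differentiable functional $\J^0$ with a quadratic penalty \cite{RZ,Zarzer}. Hinterer, Hubmer and Ramlau \cite{HHR} smooth the substitution by a cubic on $[-\eps,\eps]$. They prove that the resulting twice differentiable functional $\J^\eps$ yields a regularization method, and they minimize it by the undamped Newton method, for which they state local convergence.

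The substitution has a side effect. Its derivative vanishes at zero, so $\J^0$ has stationary points which are not minimizers, and the origin is usually one of them. As we shall see, the smoothing removes all of these points. It is then natural to ask whether Newton's method profits from this, and in particular whether it can be started at zero. For a single unknown and $A=\alpha=1$, $\yd=2$, the minimizer is close to $\sqrt{3/2}$, but the Newton iterates are
\[
0\,,\quad 2\eps+O(\eps^3)\,,\quad O(\eps^3)\,,\quad 2\eps+O(\eps^3)\,,\quad\dots
\]

We show that this behaviour is the rule. Let $A$ and $\alpha$ be arbitrary. For almost every $\yd$, either zero minimizes $\T$, or the iteration started at zero converges to an attracting cycle of size $O(\eps)$ for all small $\eps$ (Corollary~\ref{cor_origin}). If $A$ is injective, such cycles appear at every spurious stationary point of $\J^0$. They attract each initial guess in a ball whose radius is independent of $\eps$, unless $\eps$ lies in a set of logarithmic density zero, and we determine their periods (Theorems~\ref{thm_stair}, \ref{thm_trap} and~\ref{thm_cycles}). Other smoothings on $[-\eps,\eps]$ with a convex derivative are no cure: for each profile in Definition~\ref{def_profile}, the iteration is trapped for all data outside a meagre set.

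The outline is as follows: Section~\ref{sect_functional} introduces the functionals and describes their stationary points, and Section~\ref{sect_newton} recalls Newton's method and related work. Section~\ref{sect_scalar} analyzes a scalar model of the iteration, and Section~\ref{sect_main} transfers the results to $\ell^2$. Two examples are worked out in Section~\ref{sect_examples}, and Section~\ref{sect_conclusion} concludes.

\section{The transformed Tikhonov functional}\label{sect_functional}

We first recall the construction of \cite{HHR}, in a form which admits other smoothings as well. These are described in the following

\begin{definition}\label{def_profile}
A \emph{profile} is an even function $\psi:\R\to\R$ with a Lipschitz continuous derivative, such that $\psi(t)=\abs{t}$ for $\abs{t}\ge1$ and $\psi'$ is strictly increasing on $[-1,1]$. The \emph{cubic profile} is given by $\psi(t)=(1+t^2)/2$ on $[-1,1]$.
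\end{definition}

Let $\chi(t):=\psi(t)-t\psi'(t)$. Since $\psi$ is convex and $\chi'=-t\psi''$ almost everywhere,
\begin{equation}\label{eq_profile}
\abs{\psi'}\le1\,,\qquad \abs{t}\le\psi(t)\le\max\{1,\abs{t}\}\,,\qquad 0\le\chi\le\min\{1,\psi\}\,.
\end{equation}
Moreover, $\chi$ is even, nonincreasing on $[0,\infty)$, and positive exactly on $(-1,1)$. For $\eps>0$ let $\psi_\eps(\tau):=\eps\psi(\tau/\eps)$ and $\chi_\eps(\tau):=\eps\chi(\tau/\eps)$. For $\eps=0$ let $\psi_0(\tau):=\abs{\tau}$, $\chi_0:=0$ and $\psi_0':=\sgn$, with $\sgn 0=0$. We then define
\begin{gather*}
\eta_\eps(\tau):=2\int_0^\tau\psi_\eps\,,\qquad N_\eps(u):=(\eta_\eps(u_k))_k\,,\\
\J^\eps(u):=\norm{AN_\eps(u)-\yd}^2+\alpha\norm{u}^2\,.
\end{gather*}
By \eqref{eq_profile}, $N_\eps$ maps $\ell^2$ into itself. There is a constant $c_\psi$ such that
\begin{equation}\label{eq_outer}
\eta_\eps(\tau)=\sgn(\tau)\,(\tau^2+c_\psi\eps^2)\qquad\text{for }\abs{\tau}\ge\eps\,.
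\end{equation}
The cubic profile gives $\eta_\eps(\tau)=\eps\tau+\tau^3/(3\eps)$ on $[-\eps,\eps]$, which is the function used in \cite{HHR}.

Products and functions of sequences are understood componentwise. With
\[
p_\eps(u):=\tfrac2\alpha A^*\big(\yd-AN_\eps(u)\big)\,,\qquad K:=\tfrac4\alpha A^*A\,,\qquad \Psi:=\diag(\psi_\eps(u))\,,
\]
the gradient and the Hessian of $\J^\eps/(2\alpha)$ are
\begin{equation}\label{eq_gH}
g_\eps(u)=u-\psi_\eps(u)\,p_\eps(u)\,,\qquad
H_\eps(u)=I-\diag\big(\psi_\eps'(u)\,p_\eps(u)\big)+\Psi K\Psi\,.
\end{equation}
For $\eps=0$ the second formula serves as a definition.

By \eqref{eq_gH}, a point $\ub$ is stationary for $\J^0$ if and only if $\pb:=p_0(\ub)$ equals $\sgn\ub$ on the support of $\ub$. To such a point we associate the sets
\[
S:=\{k:\ub_k\ne0\}\,,\qquad V:=\{k:\abs{\pb_k}>1\}\,,
\]
which are disjoint, and finite because $\pb\in\ell^2$. The optimality condition for $\T$ says that $N_0(\ub)$ is a minimizer if and only if $V=\emptyset$. If $V\ne\emptyset$, we call $\ub$ \emph{spurious}. Minimizing $\T$ over the sequences supported in any given index set produces a stationary point of $\J^0$, so there can be many of them. The situation for $\eps>0$ is different, as we see in

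\begin{proposition}\label{prop_stationary}
Let $\eps>0$. Every stationary point $u$ of $\J^\eps$ is a global minimizer and satisfies $\norm{p_\eps(u)}_\infty\le1$.
\end{proposition}
\begin{proof}
Let $p=p_\eps(u)$. Then $p_k=u_k/\psi_\eps(u_k)\in[-1,1]$. With $h_k(\tau):=\tau^2-p_k\eta_\eps(\tau)$, every $v\in\ell^2$ satisfies
\[
\J^\eps(v)-\J^\eps(u)=\norm{A(N_\eps(v)-N_\eps(u))}^2+\alpha\sum_k\big(h_k(v_k)-h_k(u_k)\big)\,.
\]
We have $h_k'(\tau)=2\psi_\eps(\tau)\,(\tau/\psi_\eps(\tau)-p_k)$. The last factor vanishes at $u_k$ and has the derivative $\chi_\eps/\psi_\eps^2\ge0$. Hence $u_k$ minimizes $h_k$.
\end{proof}

\section{Newton's method for the Tikhonov functional}\label{sect_newton}

The method proposed in \cite[Section~5.3]{HHR} is
\begin{equation}\label{eq_newton}
u^{j+1}=\Phi_\eps(u^j)\,,\qquad \Phi_\eps(u):=u-H_\eps(u)^{-1}g_\eps(u)\,.
\end{equation}
We call the iterates well-defined if all Hessians that occur are boundedly invertible. Before analyzing \eqref{eq_newton}, we discuss the closest earlier work.

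A semismooth Newton method for $\T$ itself was introduced in \cite{GL} and globalized by damping in \cite{HR}. Undamped methods of this kind can cycle; examples for linear complementarity problems are constructed in \cite{BG}. For smoothed penalties, the domain of convergence of Newton's method tends to shrink with the smoothing parameter, which motivated the primal-dual linearizations in \cite{CGM,FG}. Attracting cycles of Newton's method are also classical for polynomials, and McMullen \cite{McMullen} showed that no rational iteration finds roots generically in degree four or more. These cycling results assert that bad problems exist. The failure proved below occurs for every operator and almost all data with a nonzero minimizer.

Stationary points created by a parametrization are studied in general in \cite{LKB}, and for quadratic parametrizations of sparse problems in \cite{PP}. It is well known that Newton's method is attracted by every nondegenerate stationary point, including saddle points. By Proposition~\ref{prop_stationary}, this mechanism is absent for $\J^\eps$.

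The scalar model of the next section can be viewed as a monotone circle map with a flat piece. Such maps were studied by Boyd \cite{Boyd} and Veerman \cite{Veerman}. For the cubic profile, the model reduces to angle doubling on a half circle, whose orbits and devil's staircase are described by Bullett and Sentenac \cite{BS}. The combinatorial part of Theorem~\ref{thm_stair} belongs to this theory, and we include a short proof for completeness. To our knowledge, the global behaviour of \eqref{eq_newton} has not been studied before.

\section{A Scalar Model}\label{sect_scalar}

If $p=p_\eps(u)_k$ is frozen and $u_k=\eps t$, then the equation $g_\eps(u)_k=0$ becomes $t-p\psi(t)=0$. For $\abs{p}>1$ it has no solution. Its Newton map is
\begin{equation}
f_p(t):=\frac{p\,\chi(t)}{1-p\psi'(t)}\,,
\end{equation}
and we call a zero of the denominator a \emph{pole}. For $\abs{p}\ne1$, the map $f_p$ vanishes on $\{\abs{t}\ge1\}$. Since $f_{-p}(-t)=-f_p(t)$, we may assume $p\ge0$ in the proofs of this section. Away from poles, $f_p$ is locally Lipschitz continuous, and
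\begin{equation}\label{eq_df}
f_p'(t)=\frac{p\,\psi''(t)\,(p\psi(t)-t)}{(1-p\psi'(t))^2}\quad\text{a.e.}\,,\qquad
\partial_pf_p(t)=\frac{\chi(t)}{(1-p\psi'(t))^2}\,.
\end{equation}
The case $\abs{p}<1$ is covered by the following

\begin{lemma}\label{lem_sub}
Let $0\le p_*<1$. There are $\sigma>0$ and $\lambda\in[\frac12,1)$ with the following properties. For $\abs{p}\le p_*$, the map $f_p$ has a unique fixed point $t^*$ and is $\frac12$-Lipschitz on $[t^*-\sigma,t^*+\sigma]$. Furthermore, $\abs{f_p(t)-t^*}\le\lambda\abs{t-t^*}$ whenever $\dist(t,f_p(\R))\le\sigma$.
\end{lemma}
\begin{proof}
The function $t-p\psi(t)$ is concave, with derivative in $[1-p,1+p]$. Hence it has a unique zero $t^*$, we have $f_p\le t^*$, and $f_p(t)-t\ge\frac{1-p}{1+p}(t^*-t)$ for $t\le t^*$. By \eqref{eq_df}, $\abs{f_p'(t)}\le2\Lip(\psi')\abs{t-t^*}/(1-p_*)^2$. This determines $\sigma$, and we take $\lambda=\max\{\frac12,\frac{2p_*}{1+p_*}\}$.
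\end{proof}

For $\abs{p}>1$, an orbit of $f_p$ can become large only by passing close to the pole. The values of $p$ for which this is stably excluded are singled out in

\begin{definition}\label{def_trap}
A number $p$ is \emph{trapping} if there are $\beta\in(0,1]$ and a set $U\supset\{\abs{t}\ge1\}$ such that
\begin{equation}\label{eq_trap}
\abs{1-p\psi'(t)}\ge\beta\quad\text{and}\quad[f_p(t)-\beta,f_p(t)+\beta]\subset U\qquad\text{for all }t\in U\,.
\end{equation}
A number $p$ with $\abs{p}>1$ is \emph{periodic} with period $q\ge2$ if the orbit $t_0=0$, $t_{i+1}=f_p(t_i)$ is defined up to $t_{q-1}$, with $\abs{t_i}<1$ for $i\le q-2$ and $\abs{t_{q-1}}>1$.
\end{definition}

Note that \eqref{eq_trap} implies $[-\beta,\beta]\subset U$ and remains true if $\beta$ is decreased. Every $p\in(-1,1)$ is trapping with $U=\R$, while $\pm1$ are not trapping. If $p$ is periodic, then $t_0,\dots,t_{q-1}$ are distinct and $t_q=0$.

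\begin{lemma}\label{lem_tubes}
Let $p$ be periodic, and let $\Lambda\ge1$ be a Lipschitz constant of $f_p$ near each $t_i$. For all sufficiently small $\beta$, the intervals
\[
U_i:=[t_i-(2\Lambda)^i\beta,\ t_i+(2\Lambda)^i\beta]\,,\qquad 0\le i\le q-1\,,
\]
are disjoint, $f_p$ vanishes on $U_{q-1}$, and $f_p(U_i)+[-\beta,\beta]\subset U_{i+1}$, where $U_q:=U_0$. In particular, $p$ is trapping with $U=\{\abs{t}\ge1\}\cup\bigcup_iU_i$.
\end{lemma}
\begin{proof}
This follows from $\Lambda(2\Lambda)^i+1\le(2\Lambda)^{i+1}$, since the $t_i$ are distinct, none of them is a pole, and $\abs{t_{q-1}}>1$.
\end{proof}

No choice of profile makes trapping values rare, as is shown by

\begin{proposition}\label{prop_dense}
For every profile, the trapping values form an open and dense subset of $\R$.
\end{proposition}
\begin{proof}
If $p$ is trapping, then $f_{p'}\to f_p$ uniformly on $U$ as $p'\to p$. Hence \eqref{eq_trap} holds near $p$ with the same $U$ and with $\beta/2$, which proves openness. For density it suffices, by Lemma~\ref{lem_tubes}, to show that a bounded open interval $P\subset(1,\infty)$ without periodic values consists of trapping values. Let $c:=(1+\sup P)^{-2}$. By \eqref{eq_profile} and \eqref{eq_df}, for $p\in P$ and away from poles,
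\begin{equation}\label{eq_mono}
f_p'\ge0\,,\qquad\partial_pf_p\ge c\max\{\chi,\abs{f_p}\}\,.
\end{equation}

We claim that each point $t_j(p)$ of the orbit of zero is defined, continuous and nondecreasing on $P$, with values in $(-1,1)$. Suppose that this holds up to $j$. The function $m(p):=1/p-\psi'(t_j(p))$ is continuous and strictly decreasing, and $t_{j+1}=\chi(t_j)/m$. Close to a zero of $m$ we would have $\abs{t_{j+1}}>1$, and thus periodic values. So $m$ has a constant sign. For $p<p'$ in $P$, the rectangle $[p,p']\times[t_j(p),t_j(p')]$ therefore contains no pole. By \eqref{eq_mono}, each of its points $(\tilde p,t)$ satisfies
\begin{equation}\label{eq_sandwich}
t_{j+1}(p)\le f_{\tilde p}(t_j(p))\le f_{\tilde p}(t)\le f_{\tilde p}(t_j(p'))\le t_{j+1}(p')\,,
\end{equation}
and the first inequality is strict for $\tilde p>p$. Thus $t_{j+1}$ is continuous and strictly increasing. As $P$ contains no periodic value, $\abs{t_{j+1}}\le1$, and as $P$ is open, $\abs{t_{j+1}}<1$. This proves the claim.

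Next, we integrate $\partial_pf_p\ge c\abs{f_p}$ along the lower and the upper edge of the rectangle. If $t_{j+1}(p)>0$, this gives $e^{c(p'-p)}t_{j+1}(p)\le t_{j+1}(p')<1$. If $t_{j+1}(p')<0$, it gives $e^{c(p'-p)}t_{j+1}(p')\ge t_{j+1}(p)>-1$. Hence, for $p_-<p<p_+$ in $P$, there is a $\theta<1$ such that all intervals $Y_j:=[t_j(p_-),t_j(p_+)]$ lie in $[-\theta,\theta]$.

With $\mu:=c\,\chi(\theta)\min\{p-p_-,p_+-p\}>0$, it now follows from \eqref{eq_mono} and \eqref{eq_sandwich} that $f_p(Y_j)+[-\mu,\mu]\subset Y_{j+1}$ for all $j\ge0$. On $Y_j$ we also have $\abs{1-p\psi'}=p\chi/\abs{f_p}\ge\chi(\theta)$. Since $Y_0=\{0\}$ and $f_p$ is continuous at zero, \eqref{eq_trap} holds for small $\beta$ with $U=\{\abs{t}\ge1\}\cup[-\beta,\beta]\cup\bigcup_jY_j$.
\end{proof}

For the cubic profile, the periods can be computed. For $0<\xi\le\frac12$ let
\[
\Theta(\xi):=\sum_{n\ge1}\lfloor n\xi\rfloor\,2^{-n}=\sum_{0<l/q\le\xi}\frac1{2^q-1}\,,
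\]
where the second sum runs over reduced fractions. It arises from the first by grouping the pairs $(m,n)$ with $1\le m\le n\xi$ according to $m/n$. The jumps of $\Theta$ are the disjoint intervals
\[
I_{l/q}:=\Big(\Theta(l/q)-\frac1{2^q-1},\ \Theta(l/q)\Big)\,,\qquad 0<l/q\le\tfrac12\,.
\]
They are the steps of the devil's staircase inverse to $\Theta$, and they enter through the following

\begin{theorem}\label{thm_stair}
Let $\psi$ be the cubic profile and $\abs{p}=1/\cos(\pi\vartheta)$ with $0<\vartheta<\frac12$. If $\vartheta\in I_{l/q}$ and $2^{q-1}\vartheta\notin\Z$, then $p$ is periodic with period $q$. The values $\abs{p}\ge1$ which are not periodic form a meagre set of Hausdorff dimension zero.
\end{theorem}
\begin{proof}
On $[-1,1]$ we have $f_p(t)=(1-t^2)/(2\cos(\pi\vartheta)-2t)$, which is the Newton map of a quadratic without real zeros. We use the classical substitution
\[
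h(\varphi):=\cos(\pi\vartheta)-\sin(\pi\vartheta)\cot(\pi\varphi)=\frac{\sin(\pi(\varphi-\vartheta))}{\sin(\pi\varphi)}\,.
\]
The function $h$ has period one and is increasing on $(0,1)$, with $h(\vartheta/2)=-1$, $h(\vartheta)=0$ and $h((1+\vartheta)/2)=1$. The duplication formula for the cotangent gives $f_p(h(\varphi))=h(2\varphi)$ if $\abs{h(\varphi)}\le1$ and $2\varphi\notin\Z$. Thus $t_j=h(2^j\vartheta)$ until the orbit leaves $[-1,1]$, and by assumption $2^j\vartheta\notin\Z$ for $j\le q-1$. It remains to show that
\begin{equation}\label{eq_half}
(2^j-\tfrac12)\,\vartheta\in
\begin{cases}
(0,\frac12)+\Z\,,&0\le j\le q-2\,,\\
(-\frac12,0)+\Z\,,&j=q-1\,.
\end{cases}
\end{equation}

Let $b_n:=\lfloor n\xi\rfloor$. Splitting the series for $2^j\Theta(\xi)$ after $j$ terms, we obtain
\[
(2^j-\tfrac12)\,\Theta(\xi)=m_j+\frac12\sum_{n\ge1}(b_{j+1+n}-b_{j+1}-b_n)\,2^{-n}\,,
\]
where $m_j:=b_{j+1}+\sum_{n=1}^{j}b_n2^{j-n}$ is an integer. Each bracket in the sum is $0$ or $1$, so the left-hand side lies in $[m_j,m_j+\frac12]$.

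For $j\le q-2$, the integer $m_j$ is constant near $\xi=l/q$. Hence $(2^j-\frac12)\vartheta\in[m_j,m_j+\frac12]$ at both endpoints of $I_{l/q}$, which gives the first case of \eqref{eq_half}. For $j=q-1$ and $\xi=l/q$, all brackets vanish. Thus $(2^{q-1}-\frac12)I_{l/q}$ is an open interval of length $\frac12$ whose right endpoint is an integer, which is the second case.

Finally, the intervals $I_{l/q}$ lie in $(0,\frac23)$, and their lengths add up to $\Theta(\frac12)=\frac23$. Removing those with $q\le m$ from $[0,\frac23]$ leaves at most $m^2$ intervals of total length $O(m2^{-m})$. The complement of all $I_{l/q}$ is therefore a closed set of Hausdorff dimension zero. Adding the dyadic rationals and passing from $\vartheta$ to $p$ yields the last assertion.
\end{proof}

In particular, every period $q\ge2$ occurs. The shortest ones are listed in Table~\ref{tab_periods}.

\begin{table}[ht]
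\centering
\begin{tabular}{c|c|c|c}
period & $l/q$ & range of $\vartheta$ & range of $\abs{p}$\\ \hline
2 & $1/2$ & $(1/3,\,1/2)$ & $(2,\,\infty)$\\
5 & $2/5$ & $(9/31,\,10/31)$ & $(1.634,\,1.890)$\\
3 & $1/3$ & $(1/7,\,2/7)$ & $(1.110,\,1.604)$\\
4 & $1/4$ & $(1/15,\,2/15)$ & $(1.022,\,1.095)$\\
5 & $1/5$ & $(1/31,\,2/31)$ & $(1.005,\,1.021)$
\end{tabular}
\caption{Periods for the cubic profile, up to at most one exceptional value of $\abs{p}$ per row. The last column is rounded.}
\label{tab_periods}
\end{table}

\section{Newton's method near a stationary point}\label{sect_main}

We now return to the full iteration \eqref{eq_newton}. Throughout this section, $\ub$ is a stationary point of $\J^0$, and $\pb$, $S$ and $V$ are as in Section~\ref{sect_functional}.

\begin{definition}
The point $\ub$ is \emph{regular} if the columns of $A$ with indices in $S$ are linearly independent and $\pb_k$ is trapping for every $k\notin S$.
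\end{definition}

Let $\ub$ be regular, and let $W$ be the complement of $S\cup V$. Since $\pb\in\ell^2$, we have $\sup_{k\in W}\abs{\pb_k}<1$. Hence \eqref{eq_trap} holds for all $\pb_k$, $k\notin S$, with one common $\beta$ and with sets $U_k$, where $U_k=\R$ for $k\in W$.

\subsection{Reduction to the scalar model}

Let $\Omega_r$ be the set of all pairs $(u,\eps)$ with $\eps\ge0$ such that
\[
\norm{u-\ub}+\eps\le r\qquad\text{and}\qquad\abs{1-\pb_k\psi_\eps'(u_k)}\ge\beta\quad\text{for all }k\notin S\,.
\]
We equip it with the distance $\norm{u-\tilde u}+\abs{\eps-\tilde\eps}$. For $\eps=0$ the second condition always holds, since $0,\pm1\in U_k$. On $\Omega_r$ we define $a=a(u,\eps)$ by
\[
a_k:=0\quad(k\in S)\,,\qquad a_k:=\frac{\pb_k\chi_\eps(u_k)}{1-\pb_k\psi_\eps'(u_k)}\quad(k\notin S)\,.
\]
Then $\norm{a}\le\eps\norm{\pb}/\beta$, and $a_k=\eps f_{\pb_k}(u_k/\eps)$ for $\eps>0$ and $k\notin S$. The coupling between the components is of higher order, as we show in

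\begin{lemma}\label{lem_normal}
Let $\ub$ be regular. There are $r_0>0$ and $C\ge1$ such that $\norm{H_\eps(u)^{-1}}\le C$ on $\Omega_{r_0}$ and
\begin{equation}\label{eq_normal}
\Phi_\eps(u)=\ub+a(u,\eps)+z(u,\eps)\,,
\end{equation}
where $z(\ub,0)=0$. For every $r\le r_0$, the map $z$ is $Cr$-Lipschitz on $\Omega_r$, and there it satisfies
\begin{equation}\label{eq_zk}
\abs{z_k}\le Cr\,(\abs{u_k}+\eps)\qquad\text{for all }k\notin S\,.
\end{equation}
\end{lemma}
\begin{proof}
We say that a map on $\Omega_{r_0}$ is of \emph{first order} if it is Lipschitz and vanishes at $(\ub,0)$. It is of \emph{second order} if, in addition, its Lipschitz constant on $\Omega_r$ is $O(r)$. A bounded bilinear product of two maps of first order is of second order, and so is the product of a Lipschitz map with a map of second order.

We take $r_0<\min_{k\in S}\abs{\ub_k}$, so that $\psi_\eps(u_k)=\pb_ku_k$ and $\psi_\eps'(u_k)=\pb_k$ for $k\in S$, and we decrease $r_0$ when necessary. Let $e:=u-\ub$, $\Delta:=p_\eps(u)-\pb$ and $\bar\Psi:=\diag(\abs{\ub})$.

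\emph{Step 1.} By \eqref{eq_outer}, the components of $N_\eps(u)-N_0(\ub)-2\bar\Psi e$ are $\pb_k(e_k^2+c_\psi\eps^2)$ for $k\in S$ and $\eta_\eps(e_k)$ for $k\notin S$. From \eqref{eq_profile} and $\partial_\eps\psi_\eps(\tau)=\chi(\tau/\eps)$ we get $\abs{\partial_\tau\eta_\eps}\le2\max\{\abs{\tau},\eps\}$ and $\abs{\partial_\eps\eta_\eps}\le2\abs{\tau}$. This expression is therefore of second order in $\ell^2$. Hence $\Delta+K\bar\Psi e$ is of second order, and $\Delta$ is of first order.

\emph{Step 2.} The functions $\psi_\eps$, $\chi_\eps$ and $\psi_\eps\psi_\eps'$ are Lipschitz in $(\tau,\eps)\in\R\times[0,\infty)$. Indeed, they are continuous and of the form $\eps h(\tau/\eps)$ with bounded $h'$ and $h-th'$. Consequently,
\begin{equation}\label{eq_weighted}
\psi_\eps(\tau)\abs{\psi_\eps'(\tau)-\psi_{\tilde\eps}'(\tilde\tau)}=O\big(\abs{\tau-\tilde\tau}+\abs{\eps-\tilde\eps}\big)\,.
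\end{equation}
For $k\notin S$ let $D_k:=1-\pb_k\psi_\eps'(u_k)$ and $d_k:=D_k-\Delta_k\psi_\eps'(u_k)$. For small $r_0$, both have modulus at least $\beta/2$. By \eqref{eq_weighted} and $0\le\chi_\eps\le\psi_\eps$, the quotients
\[
\frac{\chi_\eps(u_k)}{D_k}\,,\qquad b_k:=\frac{\psi_\eps(u_k)}{d_k}\,,\qquad c_k:=\frac{\chi_\eps(u_k)}{D_kd_k}
\]
are of first order, uniformly in $k\notin S$. Thus $a$ is of first order in $\ell^2$. Furthermore, $\Psi-\bar\Psi$ is of first order in the operator norm. Since $\bar\Psi a=0$, Step~1 shows that
\[
w:=\Delta+K\Psi(e-a)=\Delta+K\bar\Psi e+K(\Psi-\bar\Psi)(e-a)
\]
is of second order.

\emph{Step 3.} Equation \eqref{eq_normal} means $H_\eps(u)z=H_\eps(u)(e-a)-g_\eps(u)$. We insert \eqref{eq_gH} and divide row $k\notin S$ by $d_k$. This gives
\begin{align*}
-\pb_k\Delta_kz_k+\abs{u_k}(K\Psi z)_k&=-\pb_k\Delta_ke_k+\abs{u_k}w_k\,,&&k\in S\,,\\
z_k+b_k(K\Psi z)_k&=c_k\Delta_k+b_k(K\Psi(e-a))_k\,,&&k\notin S\,.
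\end{align*}
Write this system as $Lz=R$. By the first two steps, $L$ is Lipschitz in the operator norm and $R$ is of second order. At $(\ub,0)$, the operator $L$ is block diagonal. Its $S$-block is that of $\bar\Psi K\bar\Psi$, which is positive definite by regularity, and its other block is the identity.

For small $r_0$, the inverse $L^{-1}$ is therefore bounded and Lipschitz. Hence $H_\eps(u)^{-1}$ is bounded, and $z=L^{-1}R$ is of second order. Finally, \eqref{eq_zk} follows from the second equation, because $\abs{b_k}+\abs{c_k}=O(\abs{u_k}+\eps)$ and $\Delta$, $e$, $a$ and $z$ are $O(r)$.
\end{proof}

\subsection{Trapping and attracting cycles}

We call a set $E\subset(0,\infty)$ \emph{thin} if
\[
\int_{E\cap[\eps,1]}\frac{d\tau}{\tau}=O\big(\log\log(1/\eps)\big)\qquad\text{as }\eps\to0\,.
\]
The same integral over all of $[\eps,1]$ equals $\log(1/\eps)$, so thin sets have logarithmic density zero. The smoothed iteration follows the unsmoothed one for all time, in the sense of the following

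\begin{theorem}\label{thm_trap}
Let $\ub$ be regular. There are $\rho,\eps_0,M>0$ such that the following holds whenever $\norm{v^0-\ub}\le\rho$.
\begin{enumerate}
\item The iterates $v^{j+1}=\Phi_0(v^j)$ are well-defined, and $\norm{v^j-\ub}\le2^{-2^j}$.
\item There is a thin set $E=E(v^0)$, which is empty if $v^0=\ub$ or $V=\emptyset$, with this property: if $\eps\in(0,\eps_0]\setminus E$ and $\norm{u^0-v^0}\le\beta\eps/2$, then the iterates \eqref{eq_newton} are well-defined and
\[
\norm{u^j-v^j}\le M\eps\qquad\text{for all }j\ge0\,.
\]
\item If $\ub$ is spurious, then these iterates $u^j$ do not converge.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $M:=\norm{\pb}/\beta+1$, and choose $r\le r_0$ with $Cr(M+1)\le\beta/2$. Set $\rho:=r/2$ and let $\eps_0\le\rho/(M+1)$. Lemma~\ref{lem_normal} gives $\norm{v^{j+1}-\ub}\le C\norm{v^j-\ub}^2$, and the first assertion follows from $C\rho\le\frac12$. Define
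\[
E:=\bigcup_{j\ge0}\ \bigcup_{k\in V}\Big(\tfrac12|v^j_k|,\ \tfrac2\beta|v^j_k|\Big)\,.
\]
Each nonempty interval has logarithmic length $\log(4/\beta)$, and by the first assertion only $O(\log\log(1/\eps))$ of them meet $[\eps,1]$. So $E$ is thin.

Let $\eps\notin E$. Then $|v^j_k|\ge2\eps$ or $|v^j_k|\le\beta\eps/2$ for all $j$ and all $k\in V$. As $U_k$ contains $\{\abs{t}\ge1\}$ and $[-\beta,\beta]$, this yields
\begin{equation}\label{eq_entry}
|\tau-v^j_k|\le\beta\eps/2\quad\Longrightarrow\quad\tau/\eps\in U_k\,.
\end{equation}

We show by induction that $\norm{u^j-v^j}\le M\eps$ and that $u^j_k/\eps\in U_k$ for all $k\in V$. For $j=0$ this follows from \eqref{eq_entry}. If it holds for $j$, then $(u^j,\eps)\in\Omega_r$, and Lemma~\ref{lem_normal} gives
\begin{equation}\label{eq_shadow}
\norm{u^{j+1}-v^{j+1}-a(u^j,\eps)}\le Cr(M+1)\eps\le\beta\eps/2\,.
\end{equation}
In particular, $\norm{u^{j+1}-v^{j+1}}\le M\eps$. Now let $k\in V$. If $|u^j_k|\ge\eps$, then $a_k=0$, and \eqref{eq_shadow} and \eqref{eq_entry} give $u^{j+1}_k/\eps\in U_k$. If $|u^j_k|<\eps$, then $\abs{z_k}\le2Cr\eps\le\beta\eps$ by \eqref{eq_zk}, and the same conclusion follows from \eqref{eq_trap}. This proves the second assertion.

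Since $g_\eps(u^j)=H_\eps(u^j)(u^j-u^{j+1})$, a limit $u$ of the iterates would be a stationary point of $\J^\eps$ with $\norm{u-\ub}\le M\eps$. For small $\eps_0$, such a point satisfies $\abs{p_\eps(u)_k}>1$ for $k\in V$. If $V\ne\emptyset$, this contradicts Proposition~\ref{prop_stationary}.
\end{proof}

For periodic values, the long-time behaviour can be identified exactly. We call a cycle \emph{attracting} if all iterations started in some neighbourhood of it converge to it.

\begin{theorem}\label{thm_cycles}
Let $\ub$ be regular, and let $\pb_k$ be periodic with period $q_k$ for every $k\in V$. Let $Q$ be the least common multiple of the $q_k$, with $Q=1$ if $V=\emptyset$. The constants in Theorem~\ref{thm_trap} can be chosen such that for every $\eps\in(0,\eps_0]$ the map $\Phi_\eps$ has
\[
\frac1Q\prod_{k\in V}q_k
\]
distinct attracting cycles of minimal period $Q$ within distance $M\eps$ of $\ub$, and each sequence $u^j$ from Theorem~\ref{thm_trap} converges to one of them.
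\end{theorem}
\begin{proof}
For $k\in V$ we use the intervals $U_{k,i}$ and the sets $U_k$ of Lemma~\ref{lem_tubes}, with common constants $\Lambda$ and $\beta$. For $k\in W$ let $t_k^*$, $\sigma$ and $\lambda$ be given by Lemma~\ref{lem_sub}. Set $\zeta:=\frac12\min\{\beta,(1-\lambda)\sigma\}$. On $\Omega_{(M+2)\eps}$, the map $z$ has Lipschitz constant $O(\eps)$ and size $O(\eps^2)$. We may therefore assume that $\norm{z}\le\zeta\eps$ on this set.

A \emph{phase} is a family $\iota=(i_k)_{k\in V}$ with $0\le i_k<q_k$. The phase $\iota+1$ is obtained by adding one to each $i_k$ modulo $q_k$. Let $X_\iota$ be the set of all $u$ with
\[
\norm{u-\ub}\le M\eps\,,\qquad u_k/\eps\in U_{k,i_k}\ \ (k\in V)\,,\qquad\abs{u_k/\eps-t_k^*}\le\sigma\ \ (k\in W)\,.
\]
These sets are closed and disjoint. They are nonempty, since the centres of the prescribed intervals lie in $f_{\pb_k}(U_k)$ and thus have modulus at most $\abs{\pb_k}/\beta$. By \eqref{eq_normal}, Lemmas~\ref{lem_sub} and~\ref{lem_tubes}, and the choice of $\zeta$, the map $\Phi_\eps$ sends $X_\iota$ into the interior of $X_{\iota+1}$.

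Consider the equivalent norms
\[
\norm{h}_\iota^2:=\sum_{k\in V}(2\Lambda)^{-2i_k}h_k^2+\sum_{k\notin V}h_k^2\,.
\]
On $X_\iota$, the map $a(\cdot,\eps)$ is $\frac12$-Lipschitz from $\norm{\cdot}_\iota$ to $\norm{\cdot}_{\iota+1}$. Here we use that $a_k=0$ if $k\in S$ or $i_k=q_k-1$. For small $\eps_0$, the map $\Phi_\eps$ is therefore $\frac34$-Lipschitz. Hence $\Phi_\eps^Q$ is a contraction of $X_\iota$ into its interior, and its unique fixed point attracts all of $X_\iota$. Every orbit of $\iota\mapsto\iota+1$ has exactly $Q$ elements, which gives the number of cycles and their minimal period.

Finally, let $u^j$ be as in Theorem~\ref{thm_trap}. For all large $j$ we have $(u^j,\eps)\in\Omega_{(M+2)\eps}$. From the next step on, $\norm{u^j-\ub}\le M\eps$, each $u^j_k/\eps$ with $k\in V$ lies in one of the $U_{k,i}$, and each $u^j_k/\eps$ with $k\in W$ lies within $\sigma$ of $f_{\pb_k}(\R)$. Lemma~\ref{lem_sub} then gives
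\[
\sup_{k\in W}|u^{j+1}_k/\eps-t_k^*|\le\lambda\sup_{k\in W}|u^j_k/\eps-t_k^*|+\zeta\,.
\]
Since $\zeta/(1-\lambda)<\sigma$, the sequence eventually enters one of the sets $X_\iota$.
\end{proof}

The case $V=\emptyset$ is a positive result. The Lipschitz constant of $H_\eps$ is in general of order $1/\eps$, so the standard local theory guarantees only a radius of convergence of order $\eps$. This is improved in

\begin{corollary}\label{cor_local}
Let $\ub$ be a minimizer of $\J^0$ such that the columns of $A$ with indices in $S$ are linearly independent and $\abs{\pb_k}<1$ for $k\notin S$. Then there are $\rho,\eps_0>0$ such that \eqref{eq_newton} converges to a minimizer of $\J^\eps$ whenever $\norm{u^0-\ub}\le\rho$ and $0<\eps\le\eps_0$.
\end{corollary}
\begin{proof}
Here $E=\emptyset$ and $Q=1$, and a fixed point of $\Phi_\eps$ is a minimizer by Proposition~\ref{prop_stationary}.
\end{proof}

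\subsection{Generic data}

We say that a property holds for \emph{generic} $\yd$ if it holds outside a meagre set. It holds for \emph{almost every} $\yd$ if the exceptional set is also null for every Gaussian measure with injective covariance. In finite dimensions, this means Lebesgue null. The assumptions made above are of this kind, by the following

\begin{proposition}\label{prop_generic}
Let $A$ be injective and $\alpha>0$. For every profile and generic $\yd$, all stationary points of $\J^0$ are regular. For the cubic profile and almost every $\yd$, they all satisfy the assumptions of Theorem~\ref{thm_cycles}. For the stationary point $\ub=0$, both statements hold without injectivity.
\end{proposition}
\begin{proof}
Let $A_k$ be the columns of $A$, let $A_S$ consist of those with indices in $S$, and let $P_S$ be the orthogonal projection onto their span. At a stationary point with support $S$ and signs $s\in\{\pm1\}^S$, solving $\pb_S=s$ for $N_0(\ub)$ gives
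\[
\pb_k=\tfrac2\alpha\langle(I-P_S)A_k,\yd\rangle+\langle A_k,A_S(A_S^*A_S)^{-1}s\rangle\,.
\]
For $k\notin S$, injectivity makes this a nonconstant continuous affine function of $\yd$. Under such a function, meagre sets have meagre preimages, and Lebesgue null sets have Gaussian null preimages. There are only countably many triples $(S,s,k)$, so the claims follow from Proposition~\ref{prop_dense} and Theorem~\ref{thm_stair}. If $S=\emptyset$ and $A$ is arbitrary, then each $\pb_k$ is either nonconstant or identically zero, and zero is trapping.
\end{proof}

The question about the initial guess zero is now answered by

\begin{corollary}\label{cor_origin}
Let $A$ be any bounded operator, let $\alpha>0$, and let $u^0=0$.
\begin{enumerate}
\item For every profile and generic $\yd$, either zero minimizes $\T$, or for all sufficiently small $\eps>0$ the iterates \eqref{eq_newton} are well-defined, satisfy $\sup_j\norm{u^j}=O(\eps)$, and do not converge.
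\item For the cubic profile, this holds for almost every $\yd$, and in the second case the iterates converge to an attracting cycle. Its period is the least common multiple of the periods of those numbers $2(A^*\yd)_k/\alpha$ which exceed one in modulus.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Proposition~\ref{prop_generic} and Theorems~\ref{thm_trap} and~\ref{thm_cycles} with $v^0=\ub=0$.
\end{proof}

The residuals of these iterates equal $\norm{\yd}+O(\eps^2)$. If $\norm{\yd}>\tau\delta$ and $\eps$ is small, the discrepancy principle with threshold $\tau\delta$ therefore never stops the iteration. In finite dimensions, the trapping also extends to distant initial guesses, as we see in

\begin{corollary}\label{cor_global}
Let $A$ be a matrix. Assume that the iterates $v^{j+1}=\Phi_0(v^j)$ are well-defined, have no vanishing components, and converge to a regular point $\ub$. Let $u^0=v^0$. Then, for all small $\eps$ outside a thin set, $\sup_j\norm{u^j-v^j}\le M\eps$, and the iterates $u^j$ converge if and only if $\ub$ minimizes $\J^0$. Under the assumptions of Theorem~\ref{thm_cycles}, they approach one of the cycles described there.
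\end{corollary}
\begin{proof}
Choose $m$ with $\norm{v^m-\ub}\le\rho$. Near $v^0,\dots,v^{m-1}$, the point $\Phi_\eps(u)$ depends smoothly on $(u,\eps^2)$ by \eqref{eq_outer}. Hence $\norm{u^j-v^j}=O(\eps^2)$ for $j\le m$, and Theorems~\ref{thm_trap} and~\ref{thm_cycles} apply to $u^m$ and $v^m$.
\end{proof}

\begin{remark}
Following the continuous Newton path does not help either. Lemma~\ref{lem_normal} gives $\norm{g_0(u)}\ge\norm{u-\Phi_0(u)}/C\ge\rho/(2C)$ on the sphere $\norm{u-\ub}=\rho$, and $\norm{g_\eps-g_0}=O(\eps)$ on bounded sets. For small $\eps$, a continuous path which starts close to $\ub$ and along which $\norm{g_\eps}$ does not increase can therefore not cross this sphere.
\end{remark}

\section{Examples}\label{sect_examples}

In this section, $A$ is a matrix. The first example describes the behaviour for arbitrary initial guesses, and the second shows that the failure persists as $\delta\to0$.

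\subsection{Orthogonal columns}

Let $A^*A$ be diagonal and invertible, as it is for denoising in an orthonormal basis. We use the cubic profile and assume that each component of $p^0:=2A^*\yd/\alpha$ is periodic or lies in $(-1,1)$, which is true for almost every $\yd$. The minimizer $x^*$ of $\T$ has the support $S^*=\{k:|p^0_k|>1\}$, whose size we denote by $s$.

The stationary points of $\J^0$ are obtained from its minimizer by deleting the components in an arbitrary set $V\subset S^*$. At each of them, $\pb_k=p^0_k$ off the support. For small $\eps$, Theorem~\ref{thm_cycles} thus gives at least $2^s-1$ attracting cycles besides the minimizer. If $|p^0_k|>2$ on $S^*$, it gives $\sum_{V\ne\emptyset}2^{\abs{V}-1}=(3^s-1)/2$ cycles of period two. The successful initial guesses are characterized in

\begin{proposition}
Let $x^0=N_0(u^0)$ satisfy $x^0_k\ne x_k^*/3$ for all $k\in S^*$. For all small $\eps$ outside a thin set, the iteration \eqref{eq_newton} converges if and only if
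\begin{equation}\label{eq_third}
x^0_k/x^*_k>1/3\qquad\text{for all }k\in S^*\,.
\end{equation}
Otherwise it approaches an attracting cycle of period at least two.
\end{proposition}
\begin{proof}
The iteration decouples, so it suffices to treat one component. The case $u^0=0$ is covered by Theorems~\ref{thm_trap} and~\ref{thm_cycles}. With $\kappa:=K/2$, we have
\[
\Phi_0(v)=\frac{2\kappa v^3}{1-p^0\sgn v+3\kappa v^2}\,,
\]
so nonzero iterates stay nonzero. If $p^0\sgn v<1$, then $0<\Phi_0(v)/v<\frac23$, and the iterates tend to zero. If $p^0\sgn v>1$, then $\kappa\abs{x^*}=|p^0|-1$ and $\Phi_0(v)=2v^3/(3v^2-\abs{x^*})$. For $3v^2<\abs{x^*}$ the sign changes, and we are back in the first case. For $3v^2>\abs{x^*}$, the moduli are the Newton iterates for $t^3-\abs{x^*}t$ on its convex increasing branch, and they converge to $\abs{x^*}^{1/2}$. Corollary~\ref{cor_global} now yields the assertion.
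\end{proof}

If the signs of the initial guess are independent and uniformly distributed, then \eqref{eq_third} has probability at most $2^{-s}$.

\subsection{Vanishing noise level}

So far, the threshold $\eps_0$ depended on $\alpha$ and $\yd$. A threshold which is uniform in the noise is given by

\begin{proposition}
Let $\psi$ be any profile, and let all components of $A^*y$ be nonzero. There are $c,C>0$, depending only on $A$, $y$ and $\psi$, with the following property. If $\norm{y-\yd}\le c$, $\alpha\le c$ and $0<\eps\le c\alpha^2$, then the iterates \eqref{eq_newton} with $u^0=0$ are well-defined and satisfy $\norm{u^j}\le C\eps/\alpha$ for all $j$.
\end{proposition}
\begin{proof}
All constants below depend only on $A$, $y$ and $\psi$, and not on $c$. Let $b:=2A^*y$, $P:=\alpha p_\eps(u)$ and $B:=4\Psi A^*A\Psi$. By \eqref{eq_gH}, the next iterate $u^+$ solves
\[
\big(\diag(\alpha-P\psi_\eps'(u))+B\big)\,u^+=P\chi_\eps(u)+Bu\,.
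\]
If $c$ is small and $u=O(\eps/\alpha)$, then $\abs{b_k}/2\le\abs{P_k}\le2\abs{b_k}$. Let $c_1:=1/(4\Lip(\psi')\norm{b}_\infty)$.

Assume that $\norm{u}_\infty\le c_1\alpha\eps$. Then the entries of $\alpha-P\psi_\eps'(u)$ lie in $[\alpha/2,3\alpha/2]$, those of $\chi_\eps(u)$ lie in $[\chi(\frac12)\eps,\eps]$, and $B=O(\eps^2)$. Hence
\[
u^+_k=\frac{P_k\chi_\eps(u_k)}{\alpha-P_k\psi_\eps'(u_k)}+O(\eps^3/\alpha^2)\,,
\]
so that $\eps<c_2\eps/\alpha\le|u^+_k|\le c_3\eps/\alpha$ for all $k$, with constants $c_2,c_3>0$.

At this new point, $\chi_\eps$ vanishes, the entries of $\alpha-P\psi_\eps'$ have modulus at least $\min_k\abs{b_k}/4$, and $B=O(\eps^2/\alpha^2)$. The following iterate is therefore $O(\eps^3/\alpha^3)=O(c^2\alpha\eps)$. For small $c$, it again satisfies $\norm{u}_\infty\le c_1\alpha\eps$, and the claim follows by induction.
\end{proof}

The convergence theorem in \cite{HHR} requires that $\alpha$, $\eps$, $\delta^2/\alpha$ and $\eps^2/\alpha$ tend to zero. This holds for $\alpha=\delta^{1/3}$ together with the choice $\eps=10^{-4}\delta$ made there. For these parameters the minimizers of $\J^\eps$ regularize the problem, while the Newton iterates started at zero tend to zero as $\delta\to0$, however they are stopped. This does not contradict the successful experiments in \cite{HHR}, for which the initial guess and $\alpha$ are not reported.

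\section{Conclusion}\label{sect_conclusion}

Smoothing the substitution $x=u\abs{u}$ removes all spurious stationary points of the transformed Tikhonov functional, but for small $\eps$ the undamped Newton method is still drawn to the places where they were. For the cubic smoothing and almost all data, it ends in attracting cycles whose periods can be read off from a devil's staircase. For general profiles we proved trapping only for generic data, and we do not know whether the exceptional set is always null.

These negative results do not apply to methods which enforce descent of $\J^\eps$, and by Proposition~\ref{prop_stationary} any stationary point found by such a method is a global minimizer. By Corollary~\ref{cor_local}, the accuracy needed before switching to full Newton steps does not depend on $\eps$.

\end{document}
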